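# Bounding Controller Complexity by Feedback Controllability, Independently of the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Frank and Bouchard measure the feedback controllability of a linear system by $\operatorname{Tr}(PQ)$, the sum of its squared LQG singular values. They argue that a small value allows regulation by a simple controller. Standard error bounds do not justify this, because they involve the unsquared sum, which can grow with the state dimension while $\operatorname{Tr}(PQ)$ stays fixed.

We prove that every minimal linear system with $d$ outputs has a stabilizing controller with complex coefficients, of order polynomial in $d$, $\operatorname{Tr}(PQ)$ and $1/\varepsilon$, whose LQG cost exceeds the optimum by at most $\varepsilon$ times the bandwidth of the Kalman filter. The polynomial has high degree, but does not depend on the numbers of states and inputs. For complex systems, no such bound holds if the squares are replaced by any higher power.

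For real systems, a real controller achieves the same cost with an extra factor in its order, the squared logarithm of the range of time scales. Dependence on the time scales cannot be removed, even for stable systems. We also prove that $\operatorname{Tr}(PQ)\le1$ guarantees a stabilizing complex static gain.

## 1 Introduction

A circuit that regulates a neural population must itself be built from neurons, so the number of internal states it needs is a real cost. Kumar, Frank and Bouchard [1] made this the rationale for Feedback Controllability Components Analysis (FCCA). They score a readout of a linear system by $\operatorname{Tr}(PQ)=\sum_i\mu_i^2$, where $P$ and $Q$ solve the control and filtering Riccati equations and the $\mu_i$ are the LQG singular values of Jonckheere and Silverman [2]. They view the trace as a relaxation of the rank, and hence as a proxy for the order of the required controller. This leaves open whether the trace bounds that order.

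The theory of controller reduction does not supply the answer. Truncating a balanced realization to $m$ states changes the transfer function, or its normalized coprime factors, by at most twice the sum of the discarded Hankel singular values [3, 4]. A small gain argument then gives a reduced controller [5]. The extension to infinite-dimensional systems in [6] assumes that the singular values are summable, and the LQG performance bounds of [7] also require a small uniform error. But $N$ singular values of size $N^{-1/2}$ have $\operatorname{Tr}(PQ)=1$, while their tail sum stays large until nearly all states are retained.

Here we prove that $\operatorname{Tr}(PQ)$, the readout dimension and the accuracy bound the order of a near-optimal controller with complex coefficients. Accuracy is measured additively, in units of the filter bandwidth. To our knowledge, no such bound was known even for stabilization. The proof gives up uniform approximation. Each place where the closed loop might acquire an unstable pole rules out a thin set of controllers, and over the complex numbers such sets can be avoided when their *squared* widths have a small sum.

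We also determine the limits of this statement. For complex systems the exponent 2 cannot be raised. For real systems and real controllers the order bound holds with an extra factor that is polylogarithmic in the range of time scales, and it fails if that dependence is dropped.

## 2 LQG singular values and feedback in linear dynamical systems

We consider minimal systems, with real or complex matrices,

$$\dot x=Ax+B(u+w),\qquad y=Cx+v,$$

with $N$ states, $p$ inputs and $d$ outputs. The noises $w,v$ are independent, white and of unit intensity. The transfer function is $G(s)=C(sI-A)^{-1}B$. A controller $u=Ky$ is a proper rational matrix, and its order is its McMillan degree. If $K$ is stabilizing, its cost $J(K)$ is the stationary value of $\mathbb E(|Cx|^2+|u|^2)$. The optimal cost is $J_*$.

Let $Q$ and $P$ be the stabilizing solutions of

$$AQ+QA^*+BB^*-QC^*CQ=0,\qquad A^*P+PA+C^*C-PBB^*P=0,$$

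and let $\mu_1^2\ge\dots\ge\mu_N^2$ be the eigenvalues of $PQ$.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Frobenius norm, and $\|h\|_{\mathcal H_2}^2=\frac1{2\pi}\int|h(i\omega)|^2d\omega$. Put $E=\begin{bmatrix}I_d\\0\end{bmatrix}$ and $A_P=A-BB^*P$, and define

$$\Theta=E^*-C(sI-A+QC^*C)^{-1}\begin{bmatrix}QC^*&B\end{bmatrix},$$

$$\begin{bmatrix}T_*&\Gamma\end{bmatrix}=I_{d+p}+\begin{bmatrix}C\\-B^*P\end{bmatrix}(sI-A_P)^{-1}\begin{bmatrix}QC^*&B\end{bmatrix}.$$

Thus $\Theta$ is the Kalman filter, viewed as the map from $(y,u)$ to the innovation. The matrices $\Theta$ and $\Gamma$ are the normalized left and right coprime factorizations of $G$. We use the following standard facts.

**Proposition 1** ([8, 9]; for (iv), Nehari's theorem and [3, §§6 and 9]).

1. *On the imaginary axis $[\Theta^*\ \ \Gamma]$ is unitary. Both $\Theta$ and $\Gamma$ have Hankel singular values $\mu_i/\sqrt{1+\mu_i^2}$, and $\|\Theta-E^*\|_{\mathcal H_2}^2=\operatorname{Tr}(CQC^*)$.*
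2. *Let $Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix}$ be a stable rational $(d+p)\times d$ matrix, with $\Theta Y$ invertible on $\operatorname{Re}s\ge0$ and at $\infty$. Then $K=Y_2Y_1^{-1}$ is stabilizing, and with $T=Y(\Theta Y)^{-1}$,*
$$J(K)=\operatorname{Tr}(CQC^*)+\|T-E\|_{\mathcal H_2}^2.$$
3. *The optimum is attained at $T=T_*$, and $\|T_*-E\|^2_{\mathcal H_2}=\operatorname{Tr}(CQPQC^*)$. The stable right inverses of $\Theta$ are the functions $T_*+\Gamma q$ with $q$ stable. On the axis $T_*=\Theta^*+\Gamma R^*$, where $R=C(I+QP)(sI-A_P)^{-1}B$ has Hankel singular values $\mu_i$.*
4. *The minimum of $\sup_\omega\|R^*+q\|$ over stable $q$ is $\mu_1$. It is attained by a rational $q$ whose $i$th Hankel singular value is at most $\mu_i$, and which is real if the system is real.*

We refer to these four parts as (i)–(iv).

We often pass to the unit disc $\mathbb D$ by $z=(s-a)/(s+a)$ with $a>0$. The *energy* of an analytic function $h=\sum h_kz^k$ is

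$$\mathcal E(h)=\sum_kk|h_k|^2=\frac1\pi\int_{\mathbb D}|h'|^2\,dA.$$

It equals the sum of the squared Hankel singular values of $h$.

### 2.1 LQG singular values count the unstable poles left by random feedback

The first link between the squares $\mu_i^2$ and simple controllers is an exact formula. It is related to Hanzon's identity between the Hilbert–Schmidt Hankel norm and the area enclosed by a Nyquist plot [10].

**Theorem 1.** *Let $K=Y_2Y_1^{-1}$, where the constant matrix $Y$ has independent standard complex Gaussian entries. The expected number of eigenvalues of $A+BKC$ with nonnegative real part is*

$$\sum_i\frac{\mu_i^2}{1+\mu_i^2}.$$

*If this sum is below 1, in particular if $\operatorname{Tr}(PQ)\le1$, some complex static gain stabilizes the system.*

*Proof.* We have

$$\det(\Theta Y)=\det Y_1\cdot\frac{\det(sI-A-BKC)}{\det(sI-A+QC^*C)},$$

so we count the zeros of $\det(\Theta Y)$ in the closed disc. For fixed $z$ on the circle, $\Theta Y$ and $\Gamma^*Y$ are independent standard Gaussian matrices. The inverse of a square complex Gaussian matrix is integrable. Hence $(\Theta Y)^{-1}$ is almost surely integrable over the circle, and so has no pole there. Substituting $Y=\Theta^*(\Theta Y)+\Gamma(\Gamma^*Y)$ gives

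$$\mathbb E\operatorname{Tr}\big[(\Theta Y)^{-1}\Theta'Y\big]=\operatorname{Tr}(\Theta'\Theta^*).$$

By the argument principle the expected count is $\frac1{2\pi i}\oint\operatorname{Tr}(\Theta'\Theta^*)\,dz=\mathcal E(\Theta)$. Now apply Proposition 1(i). $\square$

The threshold is sharp. For $G=1/s^2$ the values $\mu_i$ are $\sqrt2\pm1$, the sum equals 1, and the closed-loop poles $\pm\sqrt K$ are never both stable.

## 3 Tr(PQ) bounds the order of near-optimal controllers

Rescaling time changes the cost but not the $\mu_i$, so an error in the cost needs a unit. We use the bandwidth $\Omega$ of the Kalman filter. We also define a dimensionless range of time scales $\kappa$:

$$\Omega=\sup_\omega|\omega|\,\|\Theta(i\omega)-E^*\|,\qquad \kappa=\Omega\,\sup_\omega\Big\|\frac{d\Theta}{ds}(i\omega)\Big\|.$$

Since $\|\Theta-E^*\|\le\min(2,\Omega/|\omega|)$ on the axis, Proposition 1 gives

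$$\operatorname{Tr}(CQC^*)\le2d\Omega,\qquad\|T_*-E\|_{\mathcal H_2}^2\le2d\mu_1^2\Omega.\tag{1}$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Take any minimal system and any $\varepsilon\in(0,1]$, and put $\Upsilon=d\,(2+\operatorname{Tr}(PQ))/\varepsilon$.*

*(a) Some stabilizing controller with complex coefficients and order at most $\Upsilon^{C_0}$ has $J(K)\le J_*+\varepsilon\Omega$.*

*(b) If the system is real, some real stabilizing controller of order at most $\Upsilon^{C_0}\log^2(2+\kappa)$ has $J(K)\le J_*+\varepsilon\Omega$.*

The proof is in the Appendix. The system may be unstable and arbitrarily non-normal. There is no dependence on $p$, so the case $B=I_N$ considered in [1] is included.

Part (a) also has a real interpretation. A complex signal is a pair of real signals. Two identical copies of a real system can therefore be regulated jointly, to within $2\varepsilon\Omega$ of their optimal cost, by a real controller of order at most $2\Upsilon^{C_0}$.

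The intuition is simplest for one input and one output. A gain $K$ fails when $1/K$ is a value of $G$ on the right half-plane. By Theorem 1, these values cover a normalized area of at most $\operatorname{Tr}(PQ)$ on the Riemann sphere, counted with multiplicity. They may form long thin filaments that pass close to every point, which defeats small gain arguments. Nevertheless, we can divide the half-plane into pieces whose images have small area. A controller of bounded order can take a different value on each piece, and that value can be placed between the filaments.

## 4 The exponent 2 is sharp, and real controllers pay for time scales

We next ask whether a weaker measure would suffice, and whether the difference between the two parts of Theorem 2 is genuine.

**Theorem 3.** *There are absolute constants $c,C_1>0$ such that the following hold for all $N\ge1$ and $0<r\le1/2$. Both systems below have one input, one output, at most $N$ states, and all $\mu_i\le r$.*

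*(a) There is a complex system for which every stabilizing controller has order at least $cNr^2-1$.*

*(b) For each $J_0>0$ there is a real stable system with $\Omega,J_*\le C_1$ for which every real stabilizing controller of cost at most $J_0$ has order at least $cNr-1$.*

Taking $r^2=\tau/N$ in (a) shows that the order must grow at least linearly in a bound $\tau$ on $\operatorname{Tr}(PQ)$. Taking $r=N^{-1/\beta}$ with $\beta>2$ gives $\sum\mu_i^\beta\le1$ and order at least $cN^{1-2/\beta}-1$. Together with Theorem 2(a), this shows that **2 is exactly the largest exponent for which $\sum\mu_i^\beta$ and $d$ bound the order of a complex stabilizing controller.**

Taking $r=N^{-1/2}$ in (b) gives real stable systems with $\operatorname{Tr}(PQ)\le1$ that need about $\sqrt N$ real controller states to reach any prescribed cost. So $\kappa$ cannot be dropped from Theorem 2(b). Yet two copies of the same system can be regulated together by a real controller whose order does not grow with $N$. The obstruction is a quantitative form of parity interlacing [11]: a real controller must change sign repeatedly along the positive real axis, whereas a complex one can go around.

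## 5 Discussion

Our results make precise the interpretation of feedback controllability proposed in [1]. At fixed readout dimension and accuracy, $\operatorname{Tr}(PQ)$ bounds the order of complex controllers, and no higher power sum does. For real controllers the interpretation is false without a restriction on time scales, and true up to a factor $\log^2(2+\kappa)$.

Several limitations remain. Our exponent $C_0$ is very large, while the lower bound is linear in $\operatorname{Tr}(PQ)$. Theorem 2(a) provides neither an efficient algorithm nor a uniform robustness margin. Its error is additive, so relative accuracy costs a power of $\Omega/J_*$. Finally, the FCCA estimator replaces $P$ by the solution of a reweighted Riccati equation. Our theorems concern the underlying measure $\operatorname{Tr}(PQ)$ and make no claim about that substitute.

## A Appendix

### A.1 Notation

The symbols $\lesssim$ and $O(1)$ hide absolute constants, and "large" means larger than an absolute constant. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ use $|\cdot|$ and normalized arc length on the unit circle.

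Distances in $\mathbb D$ are hyperbolic unless stated otherwise. The metric $\rho$ has length element $|dz|/(1-|z|^2)$. Put

$$Dh=(1-|z|^2)|h'|,\qquad dm=\frac{dA}{\pi(1-|z|^2)^2}.$$

These are Möbius invariant, and $\mathcal E(h)=\int(Dh)^2dm$. A ball of radius $t$ has measure $\sinh^2t$. Moving one point to $0$ and applying Cauchy–Schwarz to the Taylor series gives

$$Dh\le\mathcal E(h)^{1/2},\qquad |h(z)-h(z')|^2\le2\rho(z,z')\,\mathcal E(h),\tag{2}$$

$$Dh(z)\lesssim\rho(z,a)\,\mathcal E(h)^{1/2}\quad\text{if }h'(a)=0.\tag{3}$$

For a finite multiset $X\subset\mathbb D$, let $\mathcal R(X)$ consist of the matrix polynomials of degree at most $|X|$ divided by $\prod_{a\in X}(1-\bar az)$. We say that its members have *degree* at most $|X|$.

The function $z/(1-\bar az)$ represents $h\mapsto h'(a)$ in the energy inner product. Consequently, if $g$ is the projection of $f$ onto $\mathcal R(X)$ in that inner product, which is defined up to a constant, then $(f-g)'=0$ on $X$.

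### A.2 Proof of Theorem 2

The theorem follows from a statement about analytic right inverses.

**Proposition 2.** *Let $\Lambda\ge d$ be a large integer. Let $\Xi$ be a rational $d\times n$ matrix without poles on $\overline{\mathbb D}$, and let $f$ be analytic on $\mathbb D$ with $\Xi f=I_d$. Suppose that $\sup|\Xi|$, $\sup|f|$, $\mathcal E(\Xi)$ and $\mathcal E(f)$ are at most $\Lambda$.*

*(a) There is $Y$ of degree $\Lambda^{O(1)}$ such that $\Xi Y$ is invertible on $\overline{\mathbb D}$ and $\|Y(\Xi Y)^{-1}-f\|_2\le1/\Lambda$.*

*(b) Suppose also that $\Xi$ and $f$ are real on $(-1,1)$, and that $|\Xi(z)-\Xi(rz)|\le\Lambda^{-4}$ on $\overline{\mathbb D}$ for some $r\in[1-\Lambda^{-7},1)$. Then the same conclusions hold for a real $Y$ of degree $\Lambda^{O(1)}\log^2\frac1{1-r}$.*

The strategy for (a) is to take $Y=g+Z$. Lemma 2 provides a function $g$ that is close to $f$ on a set $V$ and has almost no energy elsewhere. Outside $V$, the product $\Xi g$ may be singular. Lemma 3 provides a bank of filters that share the energy of $\Xi$ equally. Lemma 4 combines these filters into a small correction $Z$ that removes all the singularities at once.

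#### Approximation on a large set

**Lemma 1.** *Let $h\in\mathcal R(X)$ and $k=|X|$. Then*

$$(Dh(z))^2\lesssim\mathcal E(h)\,k^{3/2}e^{-3\rho(z,X)},\qquad\int_{\rho(z,X)\ge t}(Dh)^2dm\lesssim\mathcal E(h)\,k^{5/2}e^{-t}.$$

*If $|h|=1$ on the circle, then also $\mathcal E(h)\le k$ and $1-|h(z)|^2\le4ke^{-2\rho(z,X)}$.*

*Proof.* For the pointwise bounds, move $z$ to $0$. Let $b=\sum b_jz^j$ be the Blaschke product with zeros $X$, and put $\beta=1-|b_0|^2\le4ke^{-2\rho(0,X)}$. We have $\sum_{j\ge1}|b_j|^2=\beta$, and Wiener's inequality gives $|b_j|\le\beta$ for $j\ge1$.

The function $\tilde h=b\bar h$ extends analytically from the circle to the disc. Therefore $\sum_{j\ge0}h_{j+1}\bar b_j=0$, and

$$|h_1|^2(1-\beta)\le\mathcal E(h)\sum_{j\ge1}\frac{|b_j|^2}{j+1}\le\mathcal E(h)\,\beta\sum_{j\ge1}\frac{|b_j|}{j+1}\le\mathcal E(h)\,\beta^{3/2}.$$

Together with $|h_1|^2\le\mathcal E(h)$, this gives the first bound. Integrating it outside the ball of radius $t$ about each point of $X$ gives the second.

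If $|h|=1$ on the circle, then $b=\sum_i\tilde h_ih_i$, summed over entries, and $|\tilde h|\le1$. Hence $|h(0)|\ge|b_0|$. The formula $\mathcal E(h)=\frac1{2\pi i}\oint\sum_i\bar h_i\,dh_i$ gives $\mathcal E(h)+\mathcal E(\tilde h)=k$. $\square$

Below, $H$ is a large integer, and *negligible* means at most $H^{O(1)}e^{-H}$.

**Lemma 2.** *Let $f$ be analytic with $M=\sup|f|\le H$ and $\mathcal E(f)\le H$. Let $S\subset\mathbb D$ be a nonempty set of at most $H$ points. There are a function $g$ of degree at most $H^{59}$ and a set $V\supset\{z:\rho(z,S)\le H\}$ such that*

- *$\sup|g|\le2M+2$ and $\mathcal E(g)\le H^4$;*
- *$|g-f|\le1/H$ within distance 3 of $V$;*
- *$\int_{\mathbb D\setminus V}(Dg)^2dm\le1/H$.*

*Proof.* Put $\ell=H^{10}$ and $L=H^{11}$.

*Step 1: local approximations.* We use a form of orthogonal matching pursuit [12]. A *cluster* $\mathcal C$ is a connected finite union of geodesic segments. Each segment carries marked points, including its endpoints, at spacing at most $H^{-30}$. Let $g_{\mathcal C}$ be the projection of $f$ onto $\mathcal R(X_{\mathcal C})$, where $X_{\mathcal C}$ is the set of marked points. Fix its constant so that it agrees with $f$ at one point of $\mathcal C$. If the segments have total length at most $H^{27}$, then (3) gives

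$$|f-g_{\mathcal C}|\le H^{-2}\quad\text{on }\mathcal C.\tag{4}$$

Start with the points of $S$ as clusters. Repeat the following operations, keeping all marked points, while either applies.

- If two clusters are within distance $L$, join them by a shortest segment.
- If $\rho(z,\mathcal C)\le L$ and $|f(z)-g_{\mathcal C}(z)|>1/(2H)$, attach a shortest segment from $\mathcal C$ to $z$.

The first operation occurs fewer than $H$ times. In the second, (4) shows that the difference of the new and old projections varies by at least $1/(4H)$ between the ends of the new segment. By (2) and Pythagoras, $\mathcal E(g_{\mathcal C})$ grows by at least $1/(32H^2L)$.

For each point of $S$, the energy of the projection attached to its cluster never decreases and never exceeds $H$. So the second operation occurs at most $32H^4L$ times. Inductively the total length stays below $H^{27}$, which justifies (4) throughout. At most $H^{58}$ marked points are needed.

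At termination, distinct clusters are more than $L$ apart, and $|f-g_{\mathcal C}|\le1/(2H)$ within distance $L$ of $\mathcal C$. For a point farther away, integrate the pointwise bound of Lemma 1 along a shortest geodesic to $\mathcal C$. This gives $\sup|g_{\mathcal C}|\le M+1$.

*Step 2: cutoffs of small energy.* Take two clusters $\mathcal C,\mathcal C'$. Apply a Möbius map that places a shortest segment between them on the real axis, with midpoint $0$ and its $\mathcal C$ end on the right.

The $L/8$-neighborhoods of the clusters are at distance at least $3L/8$ from $0$, so $1-|z|^2\le4e^{-3L/4}$ on them. Each neighborhood is connected by paths of length at most $H^{28}$. They therefore lie within Euclidean distance $e^{-L/2}$ of $+1$ and $-1$ respectively.

With $\zeta=(1+z)/(1-z)$, set

$$\chi_{\mathcal C\mathcal C'}=\frac1\ell\sum_{i=1}^{\ell}\frac{\zeta}{\zeta+2^i},\qquad\chi_{\mathcal C'\mathcal C}=1-\chi_{\mathcal C\mathcal C'}.$$

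Both functions have modulus at most 1. Up to negligible errors, $\chi_{\mathcal C\mathcal C'}$ equals 1 on the first neighborhood and 0 on the second. Since $\operatorname{Re}\zeta\ge0$,

$$|\chi_{\mathcal C\mathcal C'}|+|\chi_{\mathcal C'\mathcal C}|\le1+\frac1\ell\sum_i\min\Big(\frac{|\zeta|}{2^i},\frac{2^i}{|\zeta|}\Big)\le1+\frac4\ell.$$

The energy inner product of $\zeta/(\zeta+a)$ and $\zeta/(\zeta+a')$ is $aa'/(a+a')^2$. Hence $\mathcal E(\chi_{\mathcal C\mathcal C'})\le3/\ell$.

*Step 3: gluing.* Put

$$\varphi_{\mathcal C}=\prod_{\mathcal C'\ne\mathcal C}\chi_{\mathcal C\mathcal C'},\qquad g=\sum_{\mathcal C}\varphi_{\mathcal C}\,g_{\mathcal C},$$

and let $V$ be the $L/9$-neighborhood of the clusters. The degree of $g$ is at most $H^{58}+H^2\ell$.

Expand the product of the sums $|\chi_{\mathcal C\mathcal C'}|+|\chi_{\mathcal C'\mathcal C}|$ over unordered pairs. Each sum is at least 1, and no term of the expansion contains all the factors of two different $\varphi_{\mathcal C}$. Thus

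$$\sum_{\mathcal C}|\varphi_{\mathcal C}|\le(1+4/\ell)^{H^2}\le2,$$

which bounds $\sup|g|$. Within distance $L/8$ of $\mathcal C$, the difference $g-g_{\mathcal C}$ is negligible, which bounds $|g-f|$. Finally,

$$Dg\le(M+1)\sum_{\mathcal C}D\varphi_{\mathcal C}+\sum_{\mathcal C}Dg_{\mathcal C}.$$

In $L^2(dm)$, the first term has norm at most $(H+1)H^2\sqrt{3/\ell}\lesssim H^{-2}$. The second has norm at most $H^{3/2}$, and by Lemma 1 its norm outside $V$ is negligible. This gives both energy bounds. $\square$

#### A filter bank that shares energy equally

The next lemma uses radial isotropic position, as in Forster [13].

**Lemma 3.** *Let $\nu$ be a nonzero measure on $\mathbb D$ with bounded density with respect to area. There is a nonconstant row $\Phi=(\Phi_1,\dots,\Phi_H)$ of degree at most $H-1$, with $|\Phi|=1$ on the circle, such that*

$$\int|\Phi x|^2d\nu\le\frac{\nu(\mathbb D)}H|x|^2\qquad(x\in\mathbb C^H).$$

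*Proof.* Let $e(z)=(1,z,\dots,z^{H-1})$, and minimize $\int\log|eM|\,d\nu$ over matrices with $\det M=1$. Factoring into linear terms shows that $\int\log|q|\,d\nu$ is bounded below over polynomials $q$ of degree less than $H$ with unit coefficient norm. The objective therefore tends to infinity with $\|M\|$, and a minimizer exists.

Vary $M$ to $M\exp(tS)$ with $S$ Hermitian and traceless. Stationarity gives

$$\int\frac{(eM)^*(eM)}{|eM|^2}\,d\nu=\frac{\nu(\mathbb D)}H\,I.$$

By the Fejér–Riesz theorem, some polynomial $q$ of degree less than $H$, without zeros on $\overline{\mathbb D}$, has $|q|=|eM|$ on the circle. Take $\Phi=eM/q$. Then $|\Phi|\le1$ in the disc, so $|\Phi x|\le|eMx|/|eM|$. $\square$

#### Avoiding all singularities with a small correction

The potential used below comes from work on the complex plank problem [14, 15], in the form given in [16]. Those theorems allow a correction whose size is the square root of the total weight, and our total weight is large. We obtain a small correction by exploiting the filter bank and adding one constant direction.

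**Lemma 4.** *For $j$ in a countable set, let $\Xi_j$ be a $d\times n$ matrix with a right inverse of norm at most $\Lambda$, and let $F_j^0$ be a $d\times d$ matrix. Let $\phi_j$ be a row in $\mathbb C^H$ with $1/2\le|\phi_j|\le1$. Suppose the weights $w_j>0$ satisfy*

$$\sum_jw_j\le W,\qquad\sum_jw_j|\phi_jx|^2\le\eta|x|^2\quad(x\in\mathbb C^H).$$

*Put $\xi=(\eta W^3)^{1/8}$. There are $n\times d$ matrices $Z_0,\dots,Z_H$ with*

$$\|Z_0\|\le4\xi,\qquad\Big\|\sum_{k\ge1}x_kZ_k\Big\|\le8\xi|x|\quad(x\in\mathbb C^H),$$

*such that each $F_j=F_j^0+\Xi_j\big(Z_0+\sum_{k\ge1}\phi_{jk}Z_k\big)$ has smallest singular value at least $\sqrt{w_j}/(4\Lambda)$.*

*Proof.* By compactness we may assume that there are finitely many $j$. Put $\alpha=(\eta/W)^{1/8}$ and maximize

$$\sum_jw_j\log|\det F_j|-\frac12\Big(\alpha^{-2}|Z_0|^2+\sum_{k\ge1}|Z_k|^2\Big).$$

Each determinant is a nonzero polynomial in the $Z_k$, so a finite maximum is attained.

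Take unit vectors $u\in\mathbb C^d$, $v\in\mathbb C^n$ and $(x_0,x)\in\mathbb C^{1+H}$. Add $t\alpha x_0vu^*$ to $Z_0$, and $tx_kvu^*$ to $Z_k$ for $k\ge1$. This multiplies $\det F_j$ by $1+t\lambda_j$, where

$$\lambda_j=(\alpha x_0+\phi_jx)\,u^*F_j^{-1}\Xi_jv.$$

Average over $|t|=r$. Maximality and Jensen's formula give $\sum_jw_j\log^+(r|\lambda_j|)\le r^2/2$. Taking $r=\sqrt e/\sigma$, we get

$$\sum_{j:\,|\lambda_j|\ge\sigma}w_j\le e/\sigma^2\qquad(\sigma>0).\tag{5}$$

In particular $|\lambda_j|\le\sqrt{e/w_j}$. The choice $x_0=0$, $x=\phi_j^*/|\phi_j|$ gives $\|F_j^{-1}\Xi_j\|\le4/\sqrt{w_j}$. Multiplying by the right inverse of $\Xi_j$ proves the singular value bound.

Now put $b_j=|u^*F_j^{-1}\Xi_jv|$. Apply (5) with $x_0=1$ and integrate over $\sigma$. For any set $I$ of indices with total weight $w(I)$,

$$\sum_{j\in I}w_jb_j\le\frac1\alpha\int_0^\infty\min\big(w(I),e/\sigma^2\big)\,d\sigma\le\frac4\alpha\sqrt{w(I)}.\tag{6}$$

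Stationarity in $t$ reads

$$\alpha^{-1}x_0\,u^*Z_0^*v+\sum_{k\ge1}x_k\,u^*Z_k^*v=\sum_jw_j\lambda_j.$$

With $x_0=1$, (6) gives $\|Z_0\|\le4\alpha\sqrt W=4\xi$.

With $x_0=0$, the right side has modulus at most $\sum_jw_j|\phi_jx|b_j$. The indices with $|\phi_jx|\ge\delta$ have total weight at most $\eta/\delta^2$. Applying (6) to these indices and to the others bounds the sum by

$$\frac4\alpha\Big(\frac{\sqrt\eta}\delta+\delta\sqrt W\Big).$$

For $\delta=(\eta/W)^{1/4}$ this equals $8\xi$. $\square$

#### Proof of Proposition 2(a)

*Construction.* Let $H=\Lambda^{76}$. Lemma 3, applied to $d\nu=(1+|\Xi'|^2)\,dA/\pi$, gives $\Phi\in\mathcal R(X)$. Lemma 2, applied with $S=X\cup\{0\}$, gives $g$ and $V$. By Lemma 1, outside $V$ the quantities $D\Phi$ and $1-|\Phi|^2$ are negligible, and so is $\int_{\mathbb D\setminus V}(D\Phi)^2dm$.

Take a maximal 1-separated set $\{z_j\}$. The closed unit balls $\mathcal B_j$ about these points cover $\mathbb D$, and the concentric balls $2\mathcal B_j$ of radius 2 have bounded overlap. Call $j$ *safe* if $2\mathcal B_j$ meets $V$. For unsafe $j$, put

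$$e_j=\sup_{\mathcal B_j}\,(D\Xi+Dg+D\Phi)^2>0,\qquad\phi_j=\Phi(z_j).$$

The mean value inequality gives $\sup_{\mathcal B_j}(Dh)^2\lesssim\int_{2\mathcal B_j}(Dh)^2dm$ for analytic $h$. Also, $\Phi$ varies negligibly on each unsafe $2\mathcal B_j$. Summing over unsafe $j$, we obtain $\sum_je_j\lesssim\Lambda$ and

$$\sum_je_j|\phi_jx|^2\lesssim\int|\Phi x|^2d\nu+\frac{|x|^2}H\lesssim\frac\Lambda H|x|^2.$$

Apply Lemma 4 to the unsafe indices, with

$$\Xi_j=\Xi(z_j),\quad F_j^0=(\Xi g)(z_j),\quad w_j=\Lambda^5e_j,\quad W=\Lambda^7,\quad\eta=\Lambda^7/H.$$

The right inverses are $f(z_j)$, and $\xi=\Lambda^{-6}$. The function $Z=Z_0+\sum_{k\ge1}\Phi_kZ_k$ satisfies $|Z|\le\Lambda^{-5}$ and $DZ\le D\Phi$. Put $Y=g+Z$ and $F=\Xi Y$. Then $Y$ has degree at most $H^{60}$, and $|Y|\le2\Lambda+3$.

*Invertibility.* On a safe ball, $|Y-f|\le2\Lambda^{-5}$, and hence $|F-I|\le2\Lambda^{-4}$.

On an unsafe ball, $DF\le3\Lambda\sqrt{e_j}$. The smallest singular value of $F$ at the center is at least $\Lambda^{3/2}\sqrt{e_j}/4\ge30\Lambda\sqrt{e_j}$. It is therefore at least $27\Lambda\sqrt{e_j}$ throughout the ball, and $\|F^{-1}\|\,DF\le1/9$ there.

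Thus $F$ is invertible on $\mathbb D$, and wherever $\|F^{-1}\|>2$, the function $\log\|F^{-1}\|$ has slope at most $1/9$. Integrating outward from $0\in V$ gives

$$\|F(z)^{-1}\|\le2e^{\rho(0,z)/9}\lesssim(1-|z|)^{-1/18}.\tag{7}$$

A rational function with this growth has no pole on the circle. So $F$ is invertible on $\overline{\mathbb D}$.

*Accuracy.* Let $r=\tanh H$, so that $\{|z|\le r\}\subset V$. The Littlewood–Paley identity gives, for analytic $h$,

$$\|h\|_2^2-\|h(r\,\cdot)\|_2^2\lesssim\int_{\mathbb D}|h'|^2\min(1-|z|,1-r)\,dA.$$

For $h=Y-f$ the right side is negligible, since $\mathcal E(h)\le H^{O(1)}$. For $h=F^{-1}-I$, (7) gives $|h'|^2\lesssim(1-|z|)^{-2/9}|F'|^2$. The right side is then $\lesssim\mathcal E(F)(1-r)^{7/9}$, which is also negligible.

The bounds on $V$ now give $\|Y-f\|_2\lesssim\Lambda^{-5}$ and $\|F^{-1}-I\|_2\lesssim\Lambda^{-4}$. Hence $\|YF^{-1}-f\|_2\le1/\Lambda$. $\square$

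#### Proof of Proposition 2(b)

Put $t=\rho(0,r)$ and $\delta=\Lambda^{-4}/t$. Let $g$ be the projection of $f$ onto $\mathcal R(X)$ with $g(0)=f(0)$, starting from $X=\emptyset$. While $D(f-g)(a)>\delta$ at some point $a$, add $a$ and $\bar a$ to $X$.

By (2), each step raises $\mathcal E(g)$ by at least $\delta^2$. The process therefore stops with $|X|\le2\Lambda^9t^2$. The resulting $g$ is real, and $|f-g|\le\Lambda^{-4}$ on $|z|\le r$.

Take $Y(z)=g(rz)$. Then $|\Xi Y-I|\le3\Lambda^{-3}$ on $\overline{\mathbb D}$. Moreover $\|f(r\,\cdot)-f\|_2^2\le(1-r)\mathcal E(f)\le\Lambda^{-6}$. Hence $\|Y(\Xi Y)^{-1}-f\|_2\lesssim\Lambda^{-2}$, which suffices. $\square$

#### From right inverses to controllers

Write $\tau=\operatorname{Tr}(PQ)$. We will choose $\lambda$, then $\lambda_1$, then $\Lambda$ as sufficiently large fixed powers of $\Upsilon$, rounded up. Pass to the disc with $a=\lambda\Omega$, and put $\psi=a/(s+a)=(1-z)/2$. Changing variables gives

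$$\|\psi h\|_{\mathcal H_2}^2=\tfrac a2\|h\|_2^2.\tag{8}$$

*Step 1: a bounded right inverse close to the optimum.* Take $q$ from Proposition 1(iv). On the circle,

$$T_*+\Gamma q=\Theta^*+\Gamma(R^*+q).$$

This function is bounded by $\sqrt d\,(1+\mu_1)$. Each of $\Theta,\Gamma,R,q$ has energy at most $\tau$. Douglas's formula for a function $h$ on the circle,

$$\sum_{k\in\mathbb Z}|k||\hat h_k|^2=\iint\frac{|h(z)-h(z')|^2}{|z-z'|^2},$$

with normalized measures, then gives $\mathcal E(T_*+\Gamma q)^{1/2}\le(3+\mu_1)\sqrt\tau$.

By (1) and (8), $\|R\|_2\le\|T_*\|_2\le\Upsilon^{O(1)}$. Since $\|R^*+q\|\le\mu_1$, the same bound holds for $\|q\|_2$. The Hausdorff–Young inequality gives

$$\|q\|_4\lesssim\|q\|_2+\mathcal E(q)^{1/2}\le\Upsilon^{O(1)},$$

uniformly in $\lambda\ge1$.

We now use an analytic cutoff of the kind employed in [17]. Let $h$ be the scalar analytic function with $\operatorname{Re}h=|q|/\lambda_1$ on the circle and $\operatorname{Im}h(0)=0$. Subharmonicity gives $|q/(1+h)|\le\lambda_1$ in the disc. The Dirichlet principle gives $\mathcal E(h)\le\tau/\lambda_1^2$, and hence $\mathcal E(q/(1+h))\le4\tau$. Define

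$$\tilde f=T_*+\Gamma q-\frac{\Gamma q}{1+h}.$$

Then $\Theta\tilde f=I$, and both $\sup|\tilde f|$ and $\mathcal E(\tilde f)$ are at most $(\lambda_1\Upsilon)^{O(1)}$. By M. Riesz's theorem on conjugate functions,

$$\|\tilde f-T_*\|_2\le\|q\|_4\|h\|_4\le\Upsilon^{O(1)}/\lambda_1.\tag{9}$$

*Step 2: high-frequency roll-off.* Let $\Delta=\Theta-E^*$. The definition of $\Omega$ and the maximum principle give, on $\overline{\mathbb D}$,

$$\|\Delta\|\le3|\psi|,\qquad\|(1-\psi)\Delta\|\le|\psi|/\lambda.$$

Put $\Psi=\operatorname{diag}(I_d,\psi I_p)$ and $U=I+(1-\psi)\Delta E$. Splitting $\tilde f$ into its first $d$ and last $p$ rows, define

$$\Xi=\Theta\Psi,\qquad f=\begin{bmatrix}\psi\tilde f_1+(1-\psi)I\\ \tilde f_2\end{bmatrix}U^{-1}.$$

Then $\Psi f=(E+\psi(\tilde f-E))U^{-1}$ and $\Xi f=I$. The sup norms and energies of $\Xi$ and $f$ are at most $(\lambda_1\Upsilon)^{O(1)}$, so Proposition 2(a) supplies a function $Y$.

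By Proposition 1(ii), $\Psi Y$ defines a stabilizing controller $K$, with $T=\Psi Y(\Xi Y)^{-1}$. Suppose $Y$ has degree $k$. Clearing the scalar denominator writes $K$ as a right fraction of polynomial matrices of degree at most $k+1$, with a $d\times d$ denominator. Its order is thus at most $d(k+1)\le\Lambda^{O(1)}$.

*Step 3: the cost.* Any right inverse $\hat f$ of $\Xi$ satisfies

$$\Psi\hat f-E=\begin{bmatrix}-\Delta\Psi\hat f\\ \psi\hat f_2\end{bmatrix}.$$

Applying this to $Y(\Xi Y)^{-1}$ and to $f$ gives $|T-\Psi f|\le4|\psi|\,|Y(\Xi Y)^{-1}-f|$. We also have

$$\Psi f-E=\psi(\tilde f-E)U^{-1}+E(U^{-1}-I),\qquad\|U^{-1}-I\|\le2|\psi|/\lambda.$$

Combining these with (1), (8) and (9), we obtain

$$\frac{\|T-E\|_{\mathcal H_2}-\|T_*-E\|_{\mathcal H_2}}{\sqrt\Omega}\lesssim\frac{\sqrt{d\tau}}\lambda+\sqrt{\frac d\lambda}+\sqrt\lambda\,\Big(\frac{\Upsilon^{O(1)}}{\lambda_1}+\frac1\Lambda\Big).$$

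Choose the three parameters, in the stated order, so that the left side is at most $\Upsilon^{-2}/4$. Then (1) and Proposition 1 give $J(K)-J_*\le\varepsilon\Omega$. This proves part (a).

*Step 4: real controllers.* For a real system, $\Xi$ and $f$ are real. On $\overline{\mathbb D}$,

$$\|\Xi-E^*\|\le\tfrac32|1-z|,\qquad\|\Xi'\|\le1+\frac{2\lambda\kappa}{|1-z|^2}.$$

Take $\Lambda\ge\lambda$ and $1-r=\Lambda^{-20}/(2+\kappa)$. Use the first bound where $|1-z|\le2\Lambda^{-6}$, and integrate the second along $[rz,z]$ elsewhere. This gives $|\Xi(z)-\Xi(rz)|\le\Lambda^{-4}$. We may therefore use Proposition 2(b) in Step 2, which proves part (b). $\square$

### A.3 Proof of Theorem 3

#### A family of systems with small LQG singular values

Put $\delta=r/10$. Take unit rows $v_0=(1,0),v_1,\dots,v_{N'}$ in $\mathbb C^2$, with $N'\le N$ and $|v_k-v_{k-1}|\le\delta$. Take positive frequencies with $\omega_1=1$ and $\omega_{k+1}\le\omega_k/2$. With $t_k=\omega_k/(s+\omega_k)$, define

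$$\theta=(\theta_1,\theta_2)=v_0+\sum_k(v_k-v_{k-1})t_k,\qquad G=-\theta_2/\theta_1.$$

The system $G$ is strictly proper and has at most $N$ states. For $\operatorname{Re}s\ge0$, let $j$ be the number of frequencies $\omega_k\ge|s|$. Then

$$|\theta(s)-v_j|\le\delta\sum_k\min\Big(\frac{|s|}{\omega_k},\frac{\omega_k}{|s|}\Big)\le4\delta.\tag{10}$$

So $\theta$ is a coprime factorization of $G$. Consequently $\Theta=\theta/o$, where $o$ is the outer function with $|o|=|\theta|$ on the axis and $o(\infty)=1$.

The column $Y=v_0^*+\sum_k(v_k-v_{k-1})^*t_k$ likewise satisfies $|Y-v_j^*|\le4\delta$. The angle between the complex lines spanned by $Y$ and $\theta^*$ therefore has sine at most $8\delta$. Thus $T=Y/(\Theta Y)$ is a stable right inverse of $\Theta$, and on the axis $|\Gamma^*T|$ is the tangent of that angle. Proposition 1(iii) and (iv) give

$$\mu_1\le\frac{8\delta}{\sqrt{1-64\delta^2}}\le r.$$

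#### Part (a)

Take $\omega_k=\varrho^{k-1}$ and let $\varrho\to0$. Locally uniformly on $\operatorname{Re}s>0$,

$$\theta(\omega_ks)\to v_{k-1}+\frac{v_k-v_{k-1}}{s+1}.$$

Suppose that $v_{k-1}$ and $v_k$ are $u\cos\gamma\mp u^\perp\sin\gamma$, where $u,u^\perp$ are orthonormal and $2\sin\gamma=\delta$. The limit then sweeps out the open cap of radius $\gamma$ about $u$ in the complex projective line.

Cover the projective line by $O(r^{-2})$ such caps, and visit them along a spanning tree of neighboring caps. This gives a *tour*: a sequence of $O(r^{-2})$ steps, starting from any unit row, whose caps cover the projective line. Concatenate as many tours as fit into $N$ steps, and group them into blocks of four.

Let $m$ be less than half the number of blocks. Suppose that stabilizing controllers $K_\varrho$ of order at most $m$ exist along a sequence $\varrho\to0$. Each has at most $2m$ finite zeros and poles, unless it is identically zero. After passing to a subsequence, the frequency range of one fixed block contains none of their moduli. For $k$ in the two middle tours of that block,

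$$K_\varrho(\omega_ks)=c_\varrho\,\omega_k^{\,i}s^i(1+o(1))$$

locally uniformly, with a fixed integer $i$ and possibly $c_\varrho=0$.

Pass to a further subsequence so that each $c_\varrho\omega_k^{\,i}$ converges in $\mathbb C\cup\{\infty\}$. The ratio of consecutive terms is $\varrho^i$. Either all the limits agree, or they equal $0$ on one side of a single index and $\infty$ on the other. In both cases there is a whole tour on which $K_\varrho(\omega_ks)$ tends to one constant $K_0\in\mathbb C\cup\{\infty\}$.

Some cap of this tour contains the line $\theta_1+K_0\theta_2=0$, read as $\theta_2=0$ when $K_0=\infty$. By Hurwitz's theorem, $\theta_1+K_\varrho\theta_2$ has a zero in the open right half-plane for small $\varrho$. This contradicts stability. So for small $\varrho$, every stabilizing controller has order at least half the number of blocks, which is at least $cNr^2-1$.

#### Part (b)

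Take $v_k=(\cos\gamma_k,-\sin\gamma_k)$. The angles start at $0$, move back and forth between $\pi/2$ and $-\pi/2$ in steps of at most $\delta$, and end strictly between these values. We can arrange at least $cNr-1$ *turning indices*, at which $\gamma_k=\pm\pi/2$ with alternating signs.

At a turning index put

$$\sigma_k=\min(1/2,\ \omega_k/J_0),\qquad s_k=\sigma_k\omega_k,\qquad\omega_{k+1}=\sigma_k^2\omega_k.$$

At all other indices put $\omega_{k+1}=\omega_k/2$.

*The system is stable.* With $t_0=1$ and $t_{N'+1}=0$, we have $\theta_1=\sum_k\cos\gamma_k\,(t_k-t_{k+1})$. On $\operatorname{Re}s\ge0$, every term has nonnegative real part and the last has positive real part. So $\theta_1$ has no zero there.

*The bandwidth and optimal cost are bounded.* For $|s|\ge2$ we have $|\theta-v_0|\lesssim1/|s|$. By (10), $4/5\le|o|\le6/5$ on the right half-plane. The identity $o(s)o(-s)=\theta(s)\theta(-s)^\top$ then bounds $o$ on all of $|s|\ge2$. The Schwarz lemma gives $|o-1|\lesssim1/|s|$ there. Hence $\Omega\lesssim1$, and $J_*\lesssim1$ by (1).

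*Every good real controller changes sign often.* At a turning index, the sum in (10) gives $|\theta(s_k)-v_k|\le4\delta\sigma_k$. Hence $|G(s_k)|\ge1/\sigma_k$, and $G(s_k)$ has the sign of $\gamma_k$.

Let $K=n_K/d_K$, with coprime real polynomials, be stabilizing with $J(K)\le J_0$. By stability, $d_K-Gn_K$ has no zero on $(0,\infty)$, and we may take it to be positive there. The closed-loop map from $w$ to $Cx$ is $Gd_K/(d_K-Gn_K)$. Its $\mathcal H_2$ norm is at most $\sqrt{J_0}$, so its modulus at $s>0$ is at most $\sqrt{J_0/(2s)}$. At $s=s_k$ this yields

$$d_K-Gn_K\ge\sqrt{\frac{2\omega_k}{\sigma_kJ_0}}\;|d_K|\ge\sqrt2\,|d_K|.$$

It follows that $G(s_k)n_K(s_k)<0$. The numerator $n_K$ therefore changes sign between consecutive turning points. Finite cost forces $K$ to be strictly proper, so its order is at least the number of turning indices, and hence at least $cNr-1$. $\square$
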